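\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide,booktabs,hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vopt}{V_{\mathrm{opt}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp Convergence Guarantees for Regularization Methods on
Single-Load Trusses with Inactive Area Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoheisel, Pablos, Pooladian, Schwartz and Steverango compared four
regularization methods for vanishing constraints under constraint
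qualifications and tested them on a single-load truss problem. We determine how
far their convergence results can be improved on this problem class. If the
upper area bounds are inactive at the limit, no constraint qualification is
needed: limits of KKT points are T-stationary for the global and local
regularizations and M-stationary for the L-shaped one. For the global
regularization this extends to approximate stationary points with nonnegative
areas and tolerance $o(t)$, but not to tolerance $O(t)$. If the compliance bound
is inactive as well, limits of KKT points of the L-shaped regularization are
local minimizers, and so are limits of local minimizers of all three schemes.
In this case we also find the exact worst-case ratio of the limit volume to the
optimal volume. It is $\kappa$ for the limits just named and $\kappa^2$ for
limits of KKT points of the global and local regularizations, where $\kappa$ is
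a condition number of the ground structure. In contrast, strict local minimizers
of the nonsmooth regularization can converge to points that are not weakly
stationary, with arbitrarily large volume ratio although $\kappa\le4$. A six-bar
example shows that the stationarity results for the global and L-shaped
regularizations fail when area bounds are active.
\end{abstract}

\section{Introduction}

We consider the \emph{single-load truss design problem}
\begin{equation}\label{eq:P}
\begin{array}{ll}
\displaystyle\min_{a\in\R^N,\,u\in\R^d} & V(a)=\sum_{i=1}^N l_ia_i\\[1mm]
\text{s.t.} & K(a)u=f,\quad f^Tu\le c,\\
& 0\le a_i\le\bar a\quad(i=1,\dots,N),\\
& (\sigma_i^2-1)\,a_i\le0\quad(i=1,\dots,N),
\end{array}
\end{equation}
where $\sigma_i=b_i^Tu$ and $K(a)=\sum_i l_ia_ib_ib_i^T$. Bar $i$ has length
$l_i>0$, area $a_i$ and stress $\sigma_i$, and $l_ib_i\in\R^d$ is its vector of
direction cosines. The vector $u$ contains the nodal displacements, $f\ne0$ is
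the load, and $f^Tu$ is the compliance. Young's modulus and the stress limit are
normalized to one. With $H_i=a_i$ and $G_i=\sigma_i^2-1$, problem \eqref{eq:P}
is a \emph{mathematical program with vanishing constraints (MPVC)} in the sense
of Achtziger and Kanzow \cite{AK}.

Hoheisel et al.\ \cite{HPPSS} compare four ways of embedding an MPVC into a
family of nonlinear programs with a parameter $t\downarrow0$:
\begin{itemize}
\item the global regularization \cite{AKH,IS}, modelled on Scholtes \cite{Sch};
\item the local regularization \cite{HKSlocal};
\item the L-shaped regularization \cite{HKSnew};
\item the nonsmooth regularization, which they adapt from \cite{KDB}.
\end{itemize}
Limits of KKT points are T-stationary for the first scheme under MPVC-MFCQ and
for the second under MPVC-CPLD. Under MPVC-CPLD they are M-stationary for the
third scheme and, given an extra condition on the iterates, for the fourth.
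Following Kanzow and Schwartz \cite{KS}, the paper also treats $\eps$-stationary
points. There the global regularization retains T-stationarity if $\eps=O(t)$.
The methods are then tested on a ten-bar instance of \eqref{eq:P}, where only
the nonsmooth regularization misses the optimum.

This instance has a global minimizer at which MPVC-CPLD fails
(Example~\ref{ex:tenbar}). We therefore ask what the four methods guarantee on
\eqref{eq:P} when no constraint qualification is assumed, and we construct
examples showing that our answers cannot be improved.

If the area bound $\bar a$ is inactive at the limit, the first three schemes keep
their exact stationarity guarantees with no constraint qualification. For the
global regularization we can allow $\eps$-stationary points with nonnegative
areas and $\eps=o(t)$, and this order is sharp. Suppose that the compliance
bound is inactive too. Then the L-shaped regularization turns KKT points into
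local minimizers of \eqref{eq:P} in the limit. The global and local
regularizations do not have this property, but limits of their local minimizers
are local minimizers. For the nonsmooth regularization even strict local
minimizers can have a limit that is not weakly stationary. Sharp bounds on the
volume of the limit quantify these differences, see Table~\ref{tab:comparison}.

Without the area bound, an optimal design for \eqref{eq:P} can be obtained by
linear programming, an idea that goes back to Dorn, Gomory and Greenberg
\cite{DGG}. Our subject is thus the behavior of the regularization methods
rather than a new way to solve \eqref{eq:P}. The link between minimum weight and
fully stressed designs is classical, as is the virtual work argument behind it;
see \cite{DGG,Raz} and, on local versus global minima, \cite{Sva}. Convergence
of global minimizers of relaxed truss problems was studied by Cheng and Guo
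\cite{CG} and by Petersson \cite{Pet}. Evgrafov and Patriksson \cite{EP} study
stationary sequences for a different perturbation, designed for unilateral
contact. Further constraint qualifications for MPVCs are developed in
\cite{KN,XY}. That unbounded negative curvature excludes limits which are not
M-stationary is an idea of Scholtes \cite{Sch}, who uses it under a linear
independence assumption; see also \cite{IS,SL}. We are not aware of earlier
stationarity theorems for these four schemes on \eqref{eq:P} that dispense with
a constraint qualification. Our substitute is the bound of Stewart \cite{Ste}
and Todd \cite{Tod} for weighted least squares problems.

Section~\ref{sec:prelim} describes the stationary points of \eqref{eq:P} and
proves a limit theorem for multipliers. Section~\ref{sec:conv} treats the four
schemes in turn and compares them. Section~\ref{sec:final} lists what remains
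open.

We write $x_i=l_ia_i$ for the volume of bar $i$ and $\Vopt$ for the optimal
value of \eqref{eq:P}. Superscripts $k$ and $*$ refer to a sequence
$z^k=(a^k,u^k)$ and its limit $z^*=(a^*,u^*)$. The inequality $a<\bar a$ is
meant componentwise. In the examples, $\bar a$ and $c$ are large enough to be
inactive unless a value is given.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Regularized Problems}

Each scheme replaces $G_iH_i\le0$ in \eqref{eq:P} by $\Phi(G_i,H_i;t)\le0$ and
keeps the other constraints. The global, local, L-shaped and nonsmooth problems
$R^S(t)$, $R^{SU}(t)$, $R^{KS}(t)$ and $R^{KDB}(t)$ are given by
\begin{align*}
\Phi^S&=GH-t, &
\Phi^{SU}&=G+H-\begin{cases}|G-H|&\text{if }|G-H|\ge t,\\
 t\,\theta\big(\frac{G-H}{t}\big)&\text{otherwise,}\end{cases}\\
\Phi^{KDB}&=G(H-t), &
\Phi^{KS}&=\begin{cases}G(H-t)&\text{if }G+H\ge t,\\
 -\frac12\big(G^2+(H-t)^2\big)&\text{otherwise.}\end{cases}
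\end{align*}
Here $\theta\in C^2[-1,1]$ satisfies $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$,
$\theta''(\pm1)=0$ and $\theta''>0$ on $(-1,1)$. We put
$(\alpha,\beta)=(\partial_G\Phi,\partial_H\Phi)$. The feasible sets of $R^S(t)$,
$R^{SU}(t)$ and $R^{KS}(t)$ contain that of \eqref{eq:P}. For all four schemes,
limits of feasible points as $t\downarrow0$ are feasible for \eqref{eq:P}.

As in \cite{HPPSS}, a point of a program with constraints $g_j\le0$, $h_j=0$ is
\emph{$\eps$-stationary} if $g_j\le\eps$, $|h_j|\le\eps$, and the gradient of the
Lagrangian has maximum norm at most $\eps$ for some multipliers whose inequality
components $\lambda_j$ satisfy $\lambda_j\ge-\eps$ and $|\lambda_jg_j|\le\eps$.
For $\eps=0$ these are the KKT points.

\subsection{Stationary Points for Trusses}

At a feasible point of \eqref{eq:P} let $I_+=\{i\mid a_i>0\}$ and
$I_0=\{i\mid a_i=0\}$. Split $I_0$ into $I_{0-}$, $I_{00}$, $I_{0+}$ according to
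the sign of $G_i$. For a convergent sequence, these sets refer to the limit. The
point is \emph{fully stressed} if $|\sigma_i|=1$ for all $i\in I_+$.

Let $w$ be the multiplier of $f-K(a)u=0$, let $\lambda$ and $\xi_i$ be those of
the compliance and area bounds, and let $\eta_i^G$ and $-\eta_i^H$ be the
coefficients of $\nabla G_i$ and $\nabla H_i$. We abbreviate
\[
\tau_i=b_i^Tw,\qquad \rho_i=\sigma_i\tau_i-1,\qquad \mu_i=2\eta_i^G .
\]
The derivative of the Lagrangian in $a_i$ vanishes if $l_i\rho_i=\xi_i-\eta_i^H$,
and its derivative in $u$ vanishes if
\begin{equation}\label{eq:adjoint}
K(a)w=\lambda f+\sum_i\mu_i\sigma_ib_i .
\end{equation}
The KKT conditions of a regularized problem contain \eqref{eq:adjoint} together
with
\begin{equation}\label{eq:kkt}
\mu_i=2\delta_i\alpha_i,\qquad l_i\rho_i=\delta_i\beta_i-\nu_i+\xi_i,
\end{equation}
where $\nu_i$ and $\delta_i$ belong to $a_i\ge0$ and $\Phi(G_i,H_i;t)\le0$. If
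$a<\bar a$, then $\xi=0$, and the stationarity concepts used in \cite{HPPSS}
take the following form.

\begin{definition}
A feasible point of \eqref{eq:P} with $a<\bar a$ is \emph{weakly stationary} if
\eqref{eq:adjoint} has a solution $(w,\lambda,\mu)$ with $\lambda\ge0$,
$\lambda(f^Tu-c)=0$, $\mu\ge0$ and
\[
\rho_i=0\ (i\in I_+),\qquad \rho_i\le0\ (i\in I_{0-}),\qquad
\mu_i=0\ \text{ if }|\sigma_i|\ne1 .
\]
It is \emph{T-stationary}, \emph{M-stationary} or \emph{S-stationary} if the
solution can be chosen such that, for all $i\in I_{00}$, we have
$\mu_i\rho_i\ge0$, or $\mu_i\rho_i=0$, or $\mu_i=0\ge\rho_i$, respectively.
\end{definition}

For general MPVCs, M-stationarity is much weaker than local optimality. Here the
two agree when both bounds are inactive.

\begin{theorem}\label{thm:equiv}
For a feasible point $(a,u)$ of \eqref{eq:P} with $a<\bar a$ and $f^Tu<c$, the
following are equivalent: {\rm(a)} it is M-stationary; {\rm(b)} it is fully
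stressed; {\rm(c)} it is S-stationary; {\rm(d)} it is a local minimizer.
\end{theorem}

\begin{proof}
At a weakly stationary point we have $\lambda=0$ and $\tau_i=1/\sigma_i$ on
$I_+$. Multiplying \eqref{eq:adjoint} by $u$ and by $w-u$ gives
\begin{equation}\label{eq:identity}
V(a)=\sum_i\mu_i,\qquad
\sum_{i\in I_+}x_i\big(\sigma_i^{-2}-1\big)=\sum_{i\in I_{00}}\mu_i\rho_i .
\end{equation}
Since $|\sigma_i|\le1$ on $I_+$, (a) implies (b). If (b) holds, then $w=u$,
$\lambda=0$, $\mu_i=x_i$ solve \eqref{eq:adjoint} with $\rho_i=G_i$. This gives
(c), and (c) implies (a).

Assume (b) and let $(a',u')$ be a nearby feasible point. Then $a_i'=0$ whenever
$|\sigma_i|>1$, so
\[
V(a)=\sum_ix_i\sigma_i^2=f^Tu=\sum_ix_i'\sigma_i'\sigma_i\le V(a').
\]
Hence (d) holds. Finally assume (d) and delete the bars in $I_0$. No remaining
bar has zero stress, because its area could be reduced. Thus $q_i=x_i\sigma_i$
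and $u$ are local coordinates. In them the constraints $\sum_iq_ib_i=f$ and
$-1\le\sigma_i\le1$ are linear, so KKT multipliers exist. The point is
M-stationary for the smaller ground structure, and (b) follows.
\end{proof}

To compare volumes we use a condition number of the ground structure.

\begin{definition}
Let $\kappa\ge1$ be the smallest number with the following property. If
$\{b_i\mid i\in B\}$ is a basis of $\spn\{b_1,\dots,b_N\}$ and $|b_i^Tv|\le1$
for all $i\in B$, then $|b_j^Tv|\le\kappa$ for all $j$.
\end{definition}

\begin{theorem}\label{thm:volume}
Let $(a,u)$ be weakly stationary with $a<\bar a$ and $f^Tu<c$. Then
$V(a)\le\kappa^2\Vopt$. If $(a,u)$ is a local minimizer, then
$V(a)\le\kappa\Vopt$.
\end{theorem}

\begin{proof}
Let $W=\spn\{b_i\mid i\in I_+\}$. The polyhedron
$\{v\in W\mid\sign(\sigma_i)\,b_i^Tv\ge1\ (i\in I_+)\}$ contains a multiple of
the projection of $u$ onto $W$, and it contains no line. So it has a vertex $v$,
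and $|b_i^Tv|=1$ for a set of bars that forms a basis of $W$. Extend this set by
further bars to a basis of $\spn\{b_1,\dots,b_N\}$. Add a vector of $W^\perp$ to
$v$ so that $b_i^Tv=0$ for the added bars. Then $|b_j^Tv|\le\kappa$ for all $j$.
Every feasible $(a',u')$ satisfies
\[
\sum_{i\in I_+}x_i|\sigma_i|\le\sum_ix_i\sigma_ib_i^Tv=f^Tv
=\sum_ix_i'\sigma_i'b_i^Tv\le\kappa V(a').
\]
At a local minimizer the left side equals $V(a)$ by Theorem~\ref{thm:equiv}. In
general, \eqref{eq:adjoint} and \eqref{eq:identity} give
$\sum_{I_+}x_i/|\sigma_i|\le v^TK(a)w\le\kappa V(a)$. The Cauchy--Schwarz
inequality now yields $V(a)^2\le\kappa\Vopt\cdot\kappa V(a)$.
\end{proof}

\subsection{A Substitute for Constraint Qualifications}

Among other things, MPVC-CPLD requires that linearly dependent gradients of
equality constraints stay dependent in a neighborhood. Unused nodes can violate
this.

\begin{example}\label{ex:tenbar}
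The ten-bar truss of \cite{HPPSS} has fixed nodes $(0,0)$ and $(0,1)$, free nodes
$(1,0)$, $(1,1)$, $(2,0)$, $(2,1)$, the load $(0,-1)$ at $(2,0)$, and optimal
volume $8$. Give area $1$ to the two lower horizontal bars, area $2$ to the upper
left one, area $\sqrt2$ to the two diagonals at $(1,1)$, and area $0$ to the
rest. With the displacements $(-1,-3)$, $(1,-3)$, $(-2,-8)$, $(1,-8)$ this is a
global minimizer. The three bars at $(2,1)$ are absent, and only the diagonal
has nonzero stress. Hence the two equilibrium equations of this node have
parallel gradients. These become independent once the other two bars have
positive area. So MPVC-CPLD fails, and with it MPVC-MFCQ.
\end{example}

Stewart \cite{Ste} and Todd \cite{Tod} proved that, for a matrix $B$ of full
column rank, $(B^TDB)^{-1}B^TD$ is bounded over all positive definite diagonal
matrices $D$. We use this in the following form. Part (b) is the transposed
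statement, extended to zero weights by continuity. Vectors that do not span the
space are handled by restriction to their span.

\begin{lemma}[\cite{Ste,Tod}]\label{lem:ST}
For vectors $g_1,\dots,g_n$ in a Euclidean space there is a constant $C$ with
the following properties.
\begin{itemize}
\item[\rm(a)] For all $y>0$ and $e\in\R^n$, the function
$v\mapsto\sum_iy_i(g_i^Tv+e_i)^2$ has a minimizer with $\|v\|\le C\|e\|$.
\item[\rm(b)] For all $y\ge0$, all $v$ and all $j$, we have
$|y_jg_j^Tv|\le C\,\|\sum_iy_ig_ig_i^Tv\|$.
\end{itemize}
\end{lemma}

The next result is the common part of our convergence proofs. Its key
hypothesis is (A4), which gives $\tau_i$ the sign of the force in bar $i$. This
turns the equilibrium equation into a weighted least squares problem for $w$.

\begin{proposition}\label{prop:limit}
Let $z^k\to z^*$, where $a^k\ge0$ and $z^*$ is feasible for \eqref{eq:P} with
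$a^*<\bar a$. Let $0\le\eps_k\to0$. Suppose that
\begin{equation}\label{eq:approx}
K(a^k)u^k=f+O(\eps_k),\qquad
K(a^k)w^k=\lambda^kf+\sum_i\mu_i^k\sigma_i^kb_i+o(1),
\end{equation}
where $\lambda^k\ge0$, $\mu^k\ge0$, and $\lambda^k=0$ if $f^Tu^*<c$. Suppose also:
\begin{itemize}
\item[\rm(A1)] $\rho_i^k=o(1+\mu_i^k)$ for $i\in I_+$.
\item[\rm(A2)] If $|\sigma_i^*|<1$, then $\mu_i^k=0$ for large $k$ and
$\limsup\rho_i^k\le0$.
\item[\rm(A3)] $\mu_i^k=O(a_i^k|\tau_i^k|)+o(1)$ for $i\in I_{0+}$.
\item[\rm(A4)] $\liminf\rho_i^k\ge0$ along every subsequence with $a_i^k>0$ and
$\eps_k/a_i^k\to0$. Every subsequence with $\mu_i^k>0$ is of this kind.
\end{itemize}
Then $z^*$ is T-stationary with multipliers $(w,\lambda,\mu)$ such that, along a
subsequence, $(\lambda^k,\mu^k)\to(\lambda,\mu)$ and
$\mu_i^k\rho_i^k\to\mu_i\rho_i$ for all $i$. If $\eps_k=0$ and
$a_i^k\sigma_i^k\ne0$ for all $k$, then also $\tau_i^k\to\tau_i$ along this
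subsequence.
\end{proposition}

\begin{proof}
Put $q_i^k=x_i^k\sigma_i^k$ and $\Lambda_k=1+\lambda^k+\sum_i\mu_i^k$. After
passing to a subsequence, the support of $\mu^k$ is constant and $I_0$ splits
into sets $P$ and $Q$ with
\[
q_i^k\ne0\ \text{ and }\ \eps_k/q_i^k\to0\quad(i\in P),\qquad
q_i^k=O(\eps_k)\quad(i\in Q).
\]
By (A2) and (A4), $\mu_i^k=0$ on $Q$. Lemma~\ref{lem:ST}(b) and \eqref{eq:approx}
give $x_i^k\tau_i^k=O(\Lambda_k)$ for all $i$. Hence $\tau_i^k=O(\Lambda_k)$ on
$I_+$, and the projection $\hat w^k$ of $w^k$ onto $W=\spn\{b_i\mid i\in I_+\}$
is $O(\Lambda_k)$.

We first consider $P$. Since $f=K(a^*)u^*\in W$, the vector $\sum_Pq_i^kb_i$ lies
within $O(\eps_k)$ of $W$. So there are numbers
$\tilde q_i^k=q_i^k+O(\eps_k)$ with $\sum_P\tilde q_i^kb_i\in W$. For large $k$,
$\tilde q_i^k$ has the sign of $\sigma_i^k$, which by (A4) is the sign of
$\tau_i^k$. Thus $\tilde q_i^k=y_i^k\tau_i^k$ with $y_i^k>0$. The inclusion then
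says that $w^k-\hat w^k$ minimizes
\[
\sum_{i\in P}y_i^k\big(b_i^Tv+b_i^T\hat w^k\big)^2\qquad\text{over }v\in W^\perp .
\]
All minimizers have the same residuals, so Lemma~\ref{lem:ST}(a) gives
$\tau_i^k=O(\Lambda_k)$ on $P$.

Next we consider $Q$. Let $\Pi$ be the orthogonal projection onto
$\{b_i\mid i\in I_+\cup P\}^\perp$. We have shown that
$w^k-\Pi w^k=O(\Lambda_k)$. Applying $\Pi$ to the second equation in
\eqref{eq:approx} and using $x_i^k\to0$ on $Q$, we obtain
\[
\sum_{i\in Q}x_i^k(\Pi b_i)(\Pi b_i)^Tw^k=o(\Lambda_k).
\]
By Lemma~\ref{lem:ST}(b), $x_i^kb_i^T\Pi w^k=o(\Lambda_k)$ on $Q$. Altogether,
\begin{equation}\label{eq:thin}
x_i^k\tau_i^k=o(\Lambda_k)\qquad(i\in I_0).
\end{equation}

Now multiply the second equation in \eqref{eq:approx} by $u^k$. By (A1) and
\eqref{eq:thin},
\[
\lambda^kf^Tu^k+\sum_i\mu_i^k(\sigma_i^k)^2=V(a^*)+o(\Lambda_k).
\]
We have $f^Tu^*=\sum_ix_i^*(\sigma_i^*)^2>0$ because $f\ne0$, and
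$|\sigma_i^*|\ge1$ on the support of $\mu^k$. Therefore $\Lambda_k$ is bounded.
We may assume that $(\lambda^k,\mu^k)\to(\lambda,\mu)$ and that
$\tau_i^k\to\bar\tau_i$ on $I_+\cup P$.

By (A2), $w^k$ solves the linear system
\[
b_i^Tw=\bar\tau_i\quad(i\in I_+\cup P),\qquad
\sigma_i^*b_i^Tw\le1\quad(i\in I_{0-})
\]
up to errors that tend to zero. (The inequality is trivial if $\sigma_i^*=0$.)
The right-hand sides for which a linear system is solvable form a closed cone,
so an exact solution $w$ exists. By \eqref{eq:thin}, the limit of
\eqref{eq:approx} is \eqref{eq:adjoint}. Condition (A1) gives $\rho_i=0$ on
$I_+$. Conditions (A2), (A3) and \eqref{eq:thin} give $\mu_i=0$ if
$|\sigma_i^*|\ne1$. Finally, $\rho_i=\lim\rho_i^k\ge0$ on $I_+\cup P$ and
$\mu_i^k=0$ on $Q$. Hence $\mu_i^k\rho_i^k\to\mu_i\rho_i\ge0$ for all $i$. The
last assertion holds because such an index $i$ does not belong to $Q$.
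\end{proof}

\section{Convergence Properties of the Regularization Schemes}\label{sec:conv}

Throughout this section $t_k\downarrow0$. No constraint qualification is
assumed.

\subsection{The Global Regularization}

\begin{theorem}\label{thm:global}
Let $z^k$ be $\eps_k$-stationary points of $R^S(t_k)$ with $a^k\ge0$ and
$\eps_k=o(t_k)$, for instance KKT points. If $z^k\to z^*$ and $a^*<\bar a$, then
$z^*$ is T-stationary.
\end{theorem}

\begin{proof}
The limit is feasible. Multipliers of bounds that are inactive at $z^*$ are
$O(\eps_k)$. Dropping the index $k$, we therefore have
\[
l_i\rho_i=\delta_iG_i-\nu_i+O(\eps),\qquad \nu_i,\delta_i\ge-\eps,\qquad
|\nu_ia_i|\le\eps,\qquad |\delta_i(a_iG_i-t)|\le\eps .
\]
If $a_iG_i<t/2$, then $|\delta_i|\le2\eps/t\to0$, and we put $\mu_i=0$. Otherwise
we put $\mu_i=2a_i\max\{\delta_i,0\}$. We replace $\lambda$ by its positive part,
or by zero if $f^Tu^*<c$. Then \eqref{eq:approx} holds, and
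\[
l_i\rho_i=\frac{\mu_iG_i}{2a_i}-\nu_i+o(1),
\]
where the fraction is read as zero if $\mu_i=0$. If $\mu_i>0$, then
$t/2\le a_iG_i\le t+\eps$.

For $i\in I_+$ we have $\nu_i\to0$ and $\mu_iG_i=O(t\mu_i)$, which gives (A1). If
$G_i<0$, then $\mu_i=0$, which gives (A2). Multiplying the last display by $a_i$
gives (A3). If $\eps/a_i\to0$, then $\nu_i\to0$ and so $\liminf\rho_i\ge0$. Since
$G_i$ is bounded, $\mu_i>0$ implies $\eps/a_i=O(\eps/t)\to0$. Thus (A4) holds,
and Proposition~\ref{prop:limit} applies.
\end{proof}

Under MPVC-MFCQ the tolerance $O(t)$ is sufficient \cite{HPPSS}. Without it, no
fixed positive multiple of $t$ works for all trusses.

\begin{example}\label{ex:tolerance}
Let $\omega>0$. Place three collinear bars of lengths $1,\ell,1$ between two
walls, with two nodes that move along the line. Let $\ell=1/(2h)$ with $h>1$,
and let $f=(1,0)$. Then $\sigma=(u_1,(u_2-u_1)/\ell,-u_2)$. The feasible point
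\[
a^*=(2,0,0),\qquad u^*=(\tfrac12,0),\qquad\sigma^*=(\tfrac12,-h,0)
\]
is not weakly stationary, because $\mu=0$ would contradict \eqref{eq:identity}.

Keep $u=u^*$ and $a_1=2$. With $g=h^2-1$ define, for small $t>0$,
\[
a_2=\frac tg,\quad \gamma=\frac{1+4h/a_2}{h^2+1},\quad \tau_1=2,\quad
\tau_2=-\frac{1+\gamma g}{h},\quad \tau_3=-2-\ell\tau_2,\quad a_3=\frac4{\tau_3}.
\]
Since $\tau_1+\ell\tau_2+\tau_3=0$, there is $w$ with $\tau_i=b_i^Tw$. Put
$\delta_2=\ell\gamma$ and $\nu_3=1$, and let all other multipliers vanish. Then
\eqref{eq:kkt} holds with $\mu_2=2\delta_2a_2$. Equation \eqref{eq:adjoint} holds
because
\[
a_1\tau_1=a_2(\tau_2+2\gamma h)=a_3\tau_3=4 .
\]
The only errors are the equilibrium residual $a_2h=th/g$ and the product
$\nu_3a_3$, where $a_3/t\to2h(h^2+1)/g^2$. For large fixed $h$ and small $t$,
both are at most $\omega t$. So $z^*$ is a limit of $\omega t$-stationary points
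of $R^S(t)$ with positive areas.
\end{example}

The conclusion of Theorem~\ref{thm:global} cannot be strengthened either.

\begin{example}\label{ex:twobar}
Place two collinear bars of lengths $1$ and $\ell>1$ between two walls, and let
$f=1$ act on their common node. Then $\sigma=(u,-u/\ell)$ and $\kappa=\ell$.
Feasibility implies $1\le a_1+a_2$, and $a=(1,0)$, $u=1$ is feasible, so
$\Vopt=1$. Eliminating $a_2=\ell(1/u-a_1)$ gives
\begin{equation}\label{eq:twobar}
V=\ell^2/u-(\ell^2-1)a_1 .
\end{equation}
For $u$ slightly larger than $1$ put
\[
a_1=\frac{\ell^2(u^2-1)}{2(\ell^2-1)u^3},\qquad t=a_1(u^2-1),\qquad
\delta_1=\frac{\ell^2-1}{u^2-1}.
\]
This is a KKT point of $R^S(t)$. As $u\downarrow1$ we have $t\to0$, and the
points converge to $z^\dagger=((0,\ell),1)$. This point has volume
$\kappa^2\Vopt$. It is not fully stressed, hence not M-stationary.

The point $z^\circ=((0,1),\ell)$ has volume $\kappa\Vopt$. It is a strict local
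minimizer by \eqref{eq:twobar}. Consequently, minimizers of $R^S(t)$,
$R^{SU}(t)$ or $R^{KS}(t)$ over a small closed ball around $z^\circ$ converge to
$z^\circ$. For small $t$ they are local minimizers of these problems.
\end{example}

Points like $z^\dagger$ cannot be approached by local minimizers. To prove this
we use the second-order necessary condition in the following form
\cite[Section~3.2]{BS}. Let MFCQ hold at a local minimizer of a $C^2$ program,
and let a direction be orthogonal to the gradients of all equality and active
inequality constraints. Then, for some KKT multiplier, the Hessian of the
Lagrangian is nonnegative in this direction.

\begin{theorem}\label{thm:globalmin}
Let $z^k$ be local minimizers of $R^S(t_k)$ with $z^k\to z^*$. If $a^*<\bar a$
and $f^Tu^*<c$, then $z^*$ is a local minimizer of \eqref{eq:P}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:equiv} it suffices to show that $z^*$ is fully stressed. This
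property does not depend on absent bars. We may therefore pass to a subsequence
on which the support of $a^k$ is constant and delete all other bars. Then
$\sigma_i^k\ne0$ for all $i$, since otherwise $a_i^k$ could be reduced. We may
also assume that the set $\A$ of active regularized constraints is constant. The
index $k$ is omitted where possible.

\emph{Step 1: multipliers.} We use the local coordinates $q_i=x_i\sigma_i$ and
$u$. Equilibrium is the linear equation $\sum_iq_ib_i=f$, from which we remove
redundant rows. A direction $(\Delta q,\Delta u)$ has
$l_i\Delta a_i=(\Delta q_i-x_i\Delta\sigma_i)/\sigma_i$. Hence the derivative of
the $i$-th regularized constraint is
\[
\frac{\pi_i}{\sigma_i}\,(\Delta\sigma_i+r_i\Delta q_i),\qquad\text{where}\quad
\pi_i=2\sigma_i^2\alpha_i-a_i\beta_i,\quad r_i=\frac{\beta_i}{l_i\pi_i}.
\]
Here $\beta_i=G_i=t/a_i$ and $\pi_i=a_i(\sigma_i^2+1)$ on $\A$, so:
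\begin{itemize}
\item[(B1)] $G_i\ge0$, $\beta_i\ge0$ and $\pi_i>0$ on $\A$.
\item[(B2)] $r_i^k\to0$ on $\A\cap I_+$, and $r_i^k\to\infty$ on $\A\cap I_{0+}$.
\end{itemize}
By (B1), the direction $(0,-u)$ strictly decreases all active constraints. So
MFCQ holds and $z^k$ is a KKT point. Put $n_i=\delta_i\pi_i/\sigma_i$ on $\A$ and
$n_i=r_i=0$ elsewhere. Equations \eqref{eq:adjoint} and \eqref{eq:kkt} give
\begin{equation}\label{eq:qkkt}
\tau_i=\frac1{\sigma_i}+r_in_i,\qquad
\sum_i\Big(n_i-\frac{x_i}{\sigma_i}\Big)b_i=0,\qquad
\rho_i=r_i(\mu_i\sigma_i^2-x_i\rho_i).
\end{equation}
For two multipliers at the same point, the first two equations imply
\[
\sum_ir_i(n_i-n_i')^2=\sum_i(n_i-n_i')\,b_i^T(w-w')=0 .
\]
So all $\tau_i$ are uniquely determined, and so is $\delta_i$ whenever $r_i>0$.

Proposition~\ref{prop:limit} applies, as verified for Theorem~\ref{thm:global}.
It provides multipliers $(w^*,0,\mu^*)$ of $z^*$ such that $\mu^k\to\mu^*$ and
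$\tau^k\to\tau^*$ along a subsequence. Since $\sigma_i^k\tau_i^k\ge1$, the
stresses stay away from zero. Since
$\sum_i\mu_i\sigma_i^2=\sum_ix_i\sigma_i\tau_i$, the numbers $\mu_i$ are bounded
uniformly over all choices of multipliers. If $\mu_i^*\rho_i^*=0$ for all $i$,
then $z^*$ is M-stationary and hence fully stressed. So assume that
$\mu_j^*\rho_j^*>0$ for some $j$. Then $j\in\A\cap I_{00}$.

\emph{Step 2: a tangent direction.} Put
\[
p_i=x_i^*\tau_i^*-\mu_i^*\sigma_i^*,\qquad v^0=w^*-u^*,\qquad
e_i^k=b_i^Tv^0+r_i^kp_i\quad(i\in\A).
\]
Then $\sum_ip_ib_i=0$ by \eqref{eq:adjoint}. We may assume that
$r_i^k\to r_i^*\in[0,\infty]$ and that $\A$ splits into $\A_0$, where $r_i^k=0$
for all $k$, and $\A_1$, where $r_i^k>0$ for all $k$. Let $i\in\A$. If
$r_i^*<\infty$, then $|\sigma_i^*|=1$ by (B1) and (B2), and \eqref{eq:qkkt} gives
$b_i^Tv^0=\rho_i^*\sigma_i^*=r_i^*\mu_i^*\sigma_i^*$. If $r_i^*>0$, then
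$x_i^*=0$ by (B2). There are thus three cases:
\begin{itemize}
\item If $r_i^*=0$, then $e_i^k=r_i^kp_i$.
\item If $0<r_i^*<\infty$, then $e_i^k=(r_i^*-r_i^k)\mu_i^*\sigma_i^*$.
\item If $r_i^*=\infty$, then $\mu_i^*=0$ by \eqref{eq:qkkt}. So $p_i=0$ and
$e_i^k$ is constant.
\end{itemize}
Hence $e^k$ is bounded, vanishes on $\A_0$, and satisfies
$\sum_{\A_1}(e_i^k)^2/r_i^k\to0$. The index $j$ belongs to the second case.

By Lemma~\ref{lem:ST}(a) there is a bounded sequence of solutions $v^k$ of
\[
\min_v\ \sum_{i\in\A_1}(b_i^Tv+e_i^k)^2/r_i^k\quad\text{s.t.}\quad
b_i^Tv=0\quad(i\in\A_0).
\]
Put $\zeta_i^k=(b_i^Tv^k+e_i^k)/r_i^k$ on $\A_1$. Comparison with $v=0$ shows
that $\sum_{\A_1}r_i^k(\zeta_i^k)^2\to0$. By optimality, $\zeta^k$ extends to
$\A_0$, and by zero outside $\A$, such that $\sum_i\zeta_i^kb_i=0$. Define
\[
\Delta q=p-\zeta^k,\qquad\Delta u=v^0+v^k .
\]
Then $\sum_i\Delta q_ib_i=0$, and $\Delta\sigma_i+r_i^k\Delta q_i=0$ on $\A$. The
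numbers $\Delta\sigma_i$ are bounded. So are the products
$\Delta q_i\Delta\sigma_i$: they equal $p_i\Delta\sigma_i$ outside $\A$, zero on
$\A_0$, and $-r_i^k(p_i-\zeta_i^k)^2$ on $\A_1$. Moreover
$l_j\Delta a_j\to-\mu_j^*\ne0$.

\emph{Step 3: curvature.} At a KKT point the Hessian form of the Lagrangian does
not depend on the coordinates. In our direction it equals
\[
-2\sum_il_i\tau_i\,\Delta a_i\Delta\sigma_i+\sum_i\mu_i(\Delta\sigma_i)^2
+\sum_{i\in\A}\Gamma_i,
\]
where $\Gamma_i$ is $\delta_i$ times the Hessian form of $\Phi$ in the direction
$(\Delta G_i,\Delta a_i)$. By Steps 1 and 2, the first two sums are bounded
uniformly over all multipliers. Tangency means $a_i\Delta G_i+G_i\Delta a_i=0$,
so $\Gamma_i=2\delta_i\Delta G_i\Delta a_i=-2l_i\rho_i(\Delta a_i)^2/a_i$.
Therefore:
\begin{itemize}
\item[(B3)] $\Gamma_i\le0$ on $\A$, and $\Gamma_j\to-\infty$.
\end{itemize}
The term $\Gamma_j$ is the same for all multipliers. For large $k$ the Hessian
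form is thus negative for every multiplier, which contradicts the second-order
necessary condition.
\end{proof}

\subsection{The Local Regularization}

The zero set of $\Phi^{SU}$ has three parts. On the ray $G=0$, $H\ge t$ we have
$(\alpha,\beta)=(2,0)$. On the ray $H=0$, $G\ge t$ we have
$(\alpha,\beta)=(0,2)$. The rays are joined by the arc
\begin{equation}\label{eq:arc}
(G,H)=\tfrac t2\big(\theta(s)+s,\ \theta(s)-s\big),\qquad
(\alpha,\beta)=\big(1-\theta'(s),\ 1+\theta'(s)\big),\qquad|s|<1,
\end{equation}
on which $0<G,H<t$ and $\alpha,\beta>0$.

\begin{theorem}\label{thm:local}
Let $z^k\to z^*$ with $a^*<\bar a$.
\begin{itemize}
\item[\rm(a)] If the $z^k$ are KKT points of $R^{SU}(t_k)$, then $z^*$ is
T-stationary.
\item[\rm(b)] If the $z^k$ are local minimizers of $R^{SU}(t_k)$ and $f^Tu^*<c$,
then $z^*$ is a local minimizer of \eqref{eq:P}.
\end{itemize}
\end{theorem}

\begin{proof}
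(a) We check Proposition~\ref{prop:limit} with $\eps_k=0$ for large $k$. An
active constraint with $i\in I_+$ lies on the first ray, so $\rho_i^k=0$ on
$I_+$. If $|\sigma_i^*|<1$, the constraint is inactive, so $\mu_i^k=0$ and
$\rho_i^k\le0$. An active constraint with $i\in I_{0+}$ or $a_i^k=0$ lies on the
second ray, so $\mu_i^k=0$ for such bars. Finally, $a_i^k>0$ implies
$l_i\rho_i^k=\delta_i^k\beta_i^k\ge0$. This proves (A1)--(A4).

(b) The function $\Phi^{SU}$ is $C^2$. In view of (a), the proof of
Theorem~\ref{thm:globalmin} applies once (B1)--(B3) are verified. After the
absent bars are deleted, every active constraint lies on the first ray or on the
arc. This gives (B2), with $\A\cap I_{0+}=\emptyset$. On the ray, (B1) is clear.
On the arc,
\[
a_i=\frac t2\int_s^1\big(1-\theta'(y)\big)\,dy\le t\alpha_i,
\]
so $\pi_i\ge2(1-t)\alpha_i>0$ for $t<1$.

For (B3), note that $\Gamma_i=0$ on the ray and
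$\Gamma_i=-\delta_it^{-1}\theta''(s)(\Delta G_i-\Delta a_i)^2$ on the arc. For
the index $j$, both $\delta_j\alpha_j$ and $\delta_j\beta_j$ have positive
limits. As $\alpha_j+\beta_j=2$, the multiplier $\delta_j$ has a positive limit
and $s$ stays in a compact subset of $(-1,1)$. By tangency, $\Delta G_j$ and
$\Delta a_j$ have opposite signs. Hence $\Gamma_j\to-\infty$.
\end{proof}

\begin{example}\label{ex:local}
In Example~\ref{ex:twobar}, let $(G_1,H_1)$ run through the arc \eqref{eq:arc}.
In the variables $(a_1,u)$ the constraint gradient is $(\beta,2u\alpha)$. Its
direction turns from $(0,1)$ to $(1,0)$. By \eqref{eq:twobar},
$-\nabla V=(\ell^2-1,\ell^2/u^2)$ has positive entries. So the two vectors are
positive multiples of each other somewhere on the arc. This gives KKT points of
$R^{SU}(t)$ that converge to $z^\dagger$.
\end{example}

\subsection{The L-shaped Regularization}

For this scheme, first-order conditions in the subproblems already give local
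optimality of the limit when both bounds are inactive.

\begin{theorem}\label{thm:L}
Let $z^k\to z^*$ with $a^*<\bar a$.
\begin{itemize}
\item[\rm(a)] If the $z^k$ are KKT points of $R^{KS}(t_k)$, then $z^*$ is
M-stationary.
\item[\rm(b)] If the $z^k$ are KKT points or local minimizers of $R^{KS}(t_k)$
and $f^Tu^*<c$, then $z^*$ is a fully stressed, S-stationary local minimizer of
\eqref{eq:P}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) At an active constraint, either $G=0$, $H\ge t$ and
$(\alpha,\beta)=(H-t,0)$, or $H=t$, $G\ge0$ and $(\alpha,\beta)=(0,G)$. By
\eqref{eq:kkt} we have, for large $k$, $\mu^k\ge0$ and
\begin{equation}\label{eq:L}
\begin{aligned}
\mu_i^k>0&\ \Longrightarrow\ G_i^k=0,\ a_i^k>0,\ \rho_i^k=0,\\
\rho_i^k>0&\ \Longrightarrow\ G_i^k>0,\ a_i^k=t_k,\\
\rho_i^k<0&\ \Longrightarrow\ a_i^k=0 .
\end{aligned}
\end{equation}
This gives (A1)--(A4) with $\eps_k=0$, and also $\mu_i^k\rho_i^k=0$. By
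Proposition~\ref{prop:limit}, $z^*$ is M-stationary.

(b) For KKT points, combine (a) with Theorem~\ref{thm:equiv}. For local
minimizers, delete the absent bars as in the proof of
Theorem~\ref{thm:globalmin}. Again all remaining stresses are nonzero. The
constraint $\Phi^{KS}\le0$ says that $G\le0$ or $H\le t$. Replace it by
$G_i\le0$ if $G_i^k\le0$, and by $a_i\le t_k$ otherwise. The point $z^k$ remains a
local minimizer. In the coordinates $(q,u)$, the new constraints are locally
equivalent to linear ones, so KKT multipliers exist. They satisfy \eqref{eq:L}.
Thus $z^*$ is M-stationary for the smaller ground structure. It is therefore
fully stressed, and Theorem~\ref{thm:equiv} completes the proof.
\end{proof}

The resulting volume bound is attained, and no positive tolerance can be allowed
in Theorem~\ref{thm:L}.

\begin{example}\label{ex:L}
In Example~\ref{ex:twobar}, $(a_1,u)=(t,\ell)$ is a KKT point of $R^{KS}(t)$ for
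small $t$, and it converges to $z^\circ$. Now choose instead
\[
a_1=t-(\ell^2-1)s,\qquad u^2=1-\ell^2s/2,\qquad\delta_1=1/s
\]
with $0<s\ll t$. This point is feasible, and $\delta_1\Phi^{KS}=O(s)$. In the
variables $(a_1,u)$ we have
$\delta_1\nabla\Phi^{KS}=(\ell^2-1,\ell^2u)=-\nabla V+O(s)$. So for every
sequence $\eps_k>0$ there are $\eps_k$-stationary points of $R^{KS}(t_k)$ that
converge to $z^\dagger$, which is not M-stationary.
\end{example}

\subsection{The Nonsmooth Regularization}

A two-variable MPVC in \cite{HPPSS} shows that KKT points of this scheme can have
a limit that is not weakly stationary. This persists for trusses and for strict
local minimizers, and the volume of the limit admits no bound in terms of
$\kappa$ and $\Vopt$.

\begin{theorem}\label{thm:nonsmooth}
For every $M>0$ there is a three-bar instance of \eqref{eq:P} with $\kappa\le4$
and a feasible point $z^*$ with $a^*<\bar a$ and $f^Tu^*<c$ such that
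\begin{itemize}
\item[\rm(a)] $z^*$ is a strict local minimizer and a KKT point of $R^{KDB}(t)$
for all $t\in(0,1)$;
\item[\rm(b)] $z^*$ is not weakly stationary, and $V(a^*)\ge M\Vopt$.
\end{itemize}
\end{theorem}

\begin{proof}
Place three collinear bars of lengths $1,1,\ell$ between two walls, where
$\frac12\le\ell<1$, and let $f=(2,-1)$. Then $\sigma=(u_1,u_2-u_1,-u_2/\ell)$.
From $b_1+b_2+\ell b_3=0$ we get $\kappa=2/\ell\le4$. Equilibrium means that
\[
(a_1\sigma_1,\ a_2\sigma_2,\ a_3\sigma_3)=(1-y,\ -1-y,\ -y)
\]
for some $y\in\R$. The point $a=(1,1,0)$, $u=(1,0)$ is feasible, so $\Vopt\le2$.
Let
\[
a^*=\Big(1,\frac1{1-\ell},0\Big),\qquad u^*=(1,\ell),\qquad
\sigma^*=(1,\ell-1,-1).
\]
This point is feasible for \eqref{eq:P} and for $R^{KDB}(t)$.

Near $z^*$ we have $a_1>t>a_3$. Feasibility for $R^{KDB}(t)$ therefore forces
$G_1\le0\le G_3$, that is, $u_1\le1$ and $u_2\ge\ell$. It follows that
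$|\sigma_2|\le1-\ell$. Since $y=a_3|\sigma_3|\ge0$,
\[
V(a)\ge1-y+\frac{1+y}{1-\ell}=V(a^*)+\frac{\ell y}{1-\ell},
\]
and $V(a)=V(a^*)$ holds only at $z^*$. The gradients of the two equilibrium
equations and of $H_3$, $G_1$, $G_3$ are linearly independent at $z^*$. So LICQ
holds for $R^{KDB}(t)$, and (a) follows.

Weak stationarity would give $\tau_2=1/\sigma_2^*<0$. The second component of
\eqref{eq:adjoint} then reads $\mu_3/\ell=a_2^*\tau_2<0$, a contradiction.
Finally, $V(a^*)\to\infty$ as $\ell\uparrow1$.
\end{proof}

\subsection{Active Area Bounds}

The hypothesis $a^*<\bar a$ cannot be removed from Theorems~\ref{thm:global} and
\ref{thm:L}(a). When some area bounds are active, weak stationarity still
requires $\sigma_i\tau_i=1$ for each bar with $0<a_i<\bar a$. It thus suffices to
produce a limit in which such a bar has zero stress.

\begin{theorem}\label{thm:active}
There is a plane six-bar instance of \eqref{eq:P} with a feasible point that is
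not weakly stationary but is a limit, as $t\downarrow0$, of KKT points of each of
$R^S(t)$, $R^{KS}(t)$ and $R^{KDB}(t)$.
\end{theorem}

\begin{proof}
Take a free node at the origin, with displacement $(u_1,u_2)$, and a node at
$(0,-1)$ that moves vertically by $u_3$. Bars $1,2,4,6$ join the origin to
supports at $-\frac15(3,4)$, $-\frac15(4,3)$, $(-1,0)$, $\frac1{10}(3,4)$. Bar $5$
joins the two nodes, and bar $3$ joins $(0,-1)$ to a support at $(0,-3)$. Thus
$l=(1,1,2,1,1,\frac12)$ and
\begin{align*}
b_1&=\tfrac15(3,4,0),& b_2&=\tfrac15(4,3,0),& b_3&=(0,0,\tfrac12),\\
b_4&=(1,0,0),& b_5&=(0,1,-1),& b_6&=-2b_1 .
\end{align*}
Let $\bar a=1$ and $f=K(a^*)u^*$, where
\[
a^*=(1,1,1,\tfrac12,\tfrac7{11},0),\qquad u^*=(-\tfrac13,\tfrac32,\tfrac32),\qquad
\sigma^*=(1,\tfrac{19}{30},\tfrac34,-\tfrac13,0,-2).
\]
This point is feasible. It is not weakly stationary because of bar $5$.

We keep $a_1=a_2=a_3=1$ and regard $u=K(a)^{-1}f$ as a smooth function of
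$(a_4,a_5,a_6)$. The vector $v^0=\frac1{11}(0,25,14)$ satisfies
$K(a^*)v^0=\frac{40}{11}b_1$. Evaluating $f^Tv^0=u^TK(a)v^0$ gives
\begin{equation}\label{eq:six}
(1+a_6)\,\sigma_1=1+\tfrac1{40}(7-11a_5)\,\sigma_5 .
\end{equation}
For a parameter $s$ near $0$, consider the equations
\begin{equation}\label{eq:system}
\sigma_5=s,\qquad 21-33a_5+(28+100a_4)\frac s{\sigma_4}=0,\qquad E=0,
\end{equation}
where $E=G_1-a_6G_6$ for the global regularization and $E=G_1$ for the other two.
They hold at $a^*$ with $s=0$.

At this point $\partial u/\partial a_5=0$, since $\sigma_5^*=0$. By
\eqref{eq:six}, the gradient of $E$ is $(0,0,-5)$ or $(0,0,-2)$. The second
equation has gradient $(0,-33,0)$. Moreover,
$\partial\sigma_5/\partial a_4=-\sigma_4^*\,b_5^Ty$, where $K(a^*)y=b_4$. If
$b_5^Ty$ were zero, the third row of this system would give $y_2=y_3=0$ and the
second row $y_1=0$, which is impossible. So the Jacobian of \eqref{eq:system} is
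nonsingular, and there is a solution curve $a(s)$ through $a^*$.

For small $s>0$ we have $7-11a_5>0$, because $\sigma_4<0$. So the right side of
\eqref{eq:six} exceeds $1$. Together with $E=0$ this gives $a_6>0$. Put
$t=a_6G_6$ for the global regularization and $t=a_6$ otherwise. Then $t\to0$ as
$s\downarrow0$, the point is feasible, and the regularized constraints of bars
$1$ and $6$ are active.

Let $v=(s/\sigma_4,\,1+2a_5,\,2a_5)$, which tends to $v^0$, and let $w=v/s$. The
third component of $K(a)v$ vanishes. The second equation in \eqref{eq:system}
says that $K(a)v$ is orthogonal to $(4,-3,0)$. Hence
$K(a)w=\big(\frac{40}{11}+o(1)\big)b_1/s$. We have $\rho_4=\rho_5=0$, and
$s\rho_i$ has a positive limit for $i=1,2,3,6$.

Put $\lambda=0$, $\nu=0$ and $\delta_6=l_6\rho_6/G_6>0$. Then $\mu_6=o(1/s)$ in
all three schemes. So \eqref{eq:adjoint} holds for some $\delta_1>0$ of order
$1/s$, with all other $\delta_i$ equal to zero. Since
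$\delta_1\beta_1=\delta_1G_1=o(1/s)$, equation \eqref{eq:kkt} holds with positive
$\xi_1,\xi_2,\xi_3$ and $\xi_4=\xi_5=\xi_6=0$. Thus the point is a KKT point.
\end{proof}

\subsection{Theoretical Comparison of the Four Schemes}

Table~\ref{tab:comparison} summarizes the results for limits at which the area
and compliance bounds are inactive. The upper bounds on $V(a^*)/\Vopt$ follow
from Theorem~\ref{thm:volume}. Examples~\ref{ex:twobar}, \ref{ex:local} and
\ref{ex:L} attain them for every $\kappa>1$. The last row is
Theorem~\ref{thm:nonsmooth}.

\begin{table}[htb]
\caption{Guaranteed property of the limit $z^*$ and worst-case ratio
$V(a^*)/\Vopt$, for $a^*<\bar a$ and $f^Tu^*<c$. ``None'' means that weak
stationarity can fail.}\label{tab:comparison}
\centering
\begin{tabular}{lllll}
\toprule
& \multicolumn{2}{c}{limits of KKT points}
& \multicolumn{2}{c}{limits of local minimizers}\\
regularization & property & ratio & property & ratio\\
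\midrule
global    & T-stationary    & $\kappa^2$ & local minimizer & $\kappa$\\
local     & T-stationary    & $\kappa^2$ & local minimizer & $\kappa$\\
L-shaped  & local minimizer & $\kappa$   & local minimizer & $\kappa$\\
nonsmooth & none            & unbounded  & none            & unbounded\\
\bottomrule
\end{tabular}
\end{table}

In the general theory, the global regularization is analyzed under a stronger
constraint qualification than the local one. On \eqref{eq:P} with inactive
bounds, the two have the same exact guarantees. The L-shaped and nonsmooth
regularizations both appear in the general theory with M-stationary limits, the
latter under a condition on the iterates. Without that condition they are the
best and the worst scheme in Table~\ref{tab:comparison}.

\section{Final Remarks}\label{sec:final}

On single-load trusses with inactive area bounds, the exact convergence theorems
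for three of the four schemes need no constraint qualification. If the
compliance bound is also inactive, identity \eqref{eq:identity} explains the gap
between T- and M-stationarity: the products of the biactive multipliers measure
how far the design is from being fully stressed.

The nonsmooth regularization has none of these guarantees. This agrees with its
result on the ten-bar truss in \cite{HPPSS}, although we do not claim that
Theorem~\ref{thm:nonsmooth} explains that particular run.

All our theorems assume that the displacements converge along with the areas,
and they concern one load case. We have not characterized local optimality of
the limits when the compliance bound is active. We also do not know whether
Theorem~\ref{thm:active} has a counterpart for the local regularization.

\end{document}
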